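# Fine Grids Can Robustly Select the Wrong Equilibrium under the BNN Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-strategy approximations of a smooth evolutionary game are accurate on bounded time intervals. We ask whether their long-time limit can be wrong in a way that survives perturbation of the game and of the initial state. For the Brown–von Neumann–Nash (BNN) dynamics on $[0,1]$, it can. We construct a $C^3$-open set of payoff functions for which the infinite-strategy dynamics converge, from every state near the uniform distribution, to a Nash equilibrium with three atoms. Yet on every sufficiently fine quasi-uniform $n$-point grid, the equal-weight approximation converges, from almost every initial state, to within $O(1/n)$ of a different, pure equilibrium. The proof rests on an eigenvalue condition under which a finitely supported equilibrium attracts an open set of states. If an equilibrium satisfying this condition has at most two atoms, then trajectories converging to it are approximated uniformly for all time, even under choice paralysis.

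## I. Introduction

Evolutionary dynamics describe a large population whose members revise their strategies in response to payoffs [2]. When the strategies form a continuum, the dynamics are usually simulated on a finite menu of strategies. Anderson [1], extending work of Oechssler and Riedel [3], proved that such approximations converge on bounded time intervals under Lipschitz assumptions. That paper also shows that the long-time limits agree if the approximations are *choice-mobile*, meaning that they converge in $\ell_1$ uniformly in the number of strategies. The failure of this condition is called *choice paralysis*.

It is less clear whether paralysis does real harm in well-behaved games. The explicit mismatch of limits in [1] uses a discontinuous payoff, as does the war of attrition in [4, Section 6.1]. Oechssler and Riedel [3] showed that a strict equilibrium can lose its local stability in the continuum. To our knowledge, however, no mismatch between the limits of trajectories has been shown to persist under perturbation of both the payoff and the initial state. One might therefore hope that, for a generic smooth game and generic initial data, a fine enough grid predicts the right outcome.

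We show that this is false for the BNN dynamics. Their continuum version was developed by Hofbauer, Oechssler and Riedel [5], whose stability results cover negative semidefinite games, doubly symmetric games and evolutionarily robust equilibria. A dissipativity theory is given in [4], and finitely supported equilibria of the replicator dynamics are studied in [6]. We need a different kind of result, because our equilibrium attracts an open set of states without being asymptotically stable.

### A. Contributions

All results concern the BNN dynamics for $C^3$ pairwise payoffs on $[0,1]$.

1. We give two eigenvalue conditions under which an equilibrium supported on finitely many nondegenerate interior payoff peaks attracts an open set of states. We call such an equilibrium a *sink*.
2. We prove that trajectories converging to a sink with one or two atoms are approximated uniformly in time. For atomless initial states, choice mobility never holds in this situation.
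3. We construct an open set of games with a three-atom sink that attracts all states near the uniform distribution. On all sufficiently fine quasi-uniform grids with equal reference weights, almost every trajectory ends near another equilibrium.

Section IV describes the construction, and the appendix contains the proofs.

## II. Infinite-Strategy Evolutionary Games

Let $S=[0,1]$ and let $\lambda$ be Lebesgue measure. The set $\mathcal P(S)$ of probability measures carries the weak topology, metrized by

$$d_{\rm BL}(\mu,\nu)=\sup\Big\{\int g\,d(\mu-\nu):\ \|g\|_\infty\le1,\ \operatorname{Lip}(g)\le1\Big\}.$$

A payoff function $f\in C^3(S\times S)$ defines

$$F(\mu)(s)=\int f(s,s')\,d\mu(s'),\qquad B(\nu,\mu)=\int F(\mu)\,d\nu,\qquad E_\mu(s)=B(\delta_s-\mu,\mu).$$

Here $B$ is extended bilinearly to signed measures, and $E_\mu$ is the payoff in excess of the population average. A strategy $s$ is *active* if $E_\mu(s)>0$. With $a^+=\max\{a,0\}$, the BNN dynamics are

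$$\dot\mu=E_\mu^+\lambda-\Gamma\mu,\qquad \Gamma=\int E_\mu^+\,d\lambda. \tag{1}$$

The right-hand side is Lipschitz in total variation, solutions are unique and global, and the rest points are the Nash equilibria [5].

Consider a Nash equilibrium $\bar\mu=\sum_{i=1}^k w_i\delta_{z_i}$ with all $w_i>0$ and distinct $z_i\in(0,1)$. Suppose that $F(\bar\mu)$ is maximized only at the $z_i$, with curvatures $\kappa_i=-F(\bar\mu)''(z_i)>0$. Set

$$M_{ij}=B(\delta_{z_i}-\bar\mu,\ \delta_{z_j}-\bar\mu),\qquad D=\operatorname{diag}\big((w_i/\kappa_i)^{1/3}\big).$$

Then $Mw=0$ and $w^\top M=0$. Recall that a linear map is *Hurwitz* if its eigenvalues have negative real parts.

**Definition 1.** Such an equilibrium is a *sink* if the following hold.

1. **Weights.** The restriction of $MD$ to $w^\perp$ is Hurwitz.
2. **Locations.** For $m\in\mathbb R^k$ near $z$, let $x(m)$ be the probability vector near $w$ for which the $k$ local maxima of $\sum_jx_jf(\cdot,m_j)$ near the $z_i$ have equal height. Let $\beta(m)$ list their positions, and let $Z$ be the Jacobian of $\beta$ at $z$. Then $Z-I$ is Hurwitz.

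The first condition implies that $M$ maps the vectors with zero sum bijectively onto $w^\perp$. Modulo constant vectors, this map is the derivative of the peak heights with respect to the weights. Hence $x(m)$ and $\beta(m)$ are well defined and $C^2$, by the implicit function theorem. For $k=1$, the definition reduces to Eshel's continuous stability condition [7].

## III. Finite-Strategy Approximations

### A. Formulation

As in [1], an approximation replaces $\lambda$ and $\mu(0)$ in (1) by probability measures $\lambda_n$ and $\mu_n(0)$ on a menu $S_n=\{s_1<\dots<s_n\}$. We identify its solution $\mu_n(t)$ with a curve in the simplex $\Delta^{n-1}$. Proposition 1 and the proof of Theorem 1 in [1] give

$$d_{\rm BL}(\mu_n(t),\mu(t))\le e^{Ct}\big(d_{\rm BL}(\lambda_n,\lambda)+d_{\rm BL}(\mu_n(0),\mu(0))\big), \tag{2}$$

where $C$ depends only on $f$. This estimate does not require finite supports.

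A family of trajectories with limits $\bar\mu_n$ is choice-mobile if $\sup_n\|\mu_n(t)-\bar\mu_n\|_1\to0$ as $t\to\infty$.

**Definition 2.** The menu $S_n$ is *$K$-regular* if its consecutive gaps lie in $[1/(Kn),K/n]$ and $s_1,\,1-s_n\le K/n$. The *equal-weight approximation* uses $\lambda_n=\frac1n\sum_j\delta_{s_j}$.

The usual equally spaced grids are $2$-regular. The equal-weight approximation is the classical finite-strategy BNN dynamics, up to a change of time unit.

### B. Long-Time Analysis near a Sink

**Theorem 1.** *Let $f\in C^3(S\times S)$ have a sink $\bar\mu$ with $k$ atoms.*

1. *There is a nonempty open subset of $\mathcal P(S)$ from which all solutions of (1) converge to $\bar\mu$.*
2. *Suppose also that $\xi^\top M\xi<0$ for every nonzero $\xi$ with $\sum_i\xi_i=0$, which is automatic if $k\le2$. Then $\bar\mu$ is asymptotically stable. Moreover, if $\mu(t)\to\bar\mu$, $\lambda_n\to\lambda$ and $\mu_n(0)\to\mu(0)$, then*
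$$\lim_{n\to\infty}\ \sup_{t\ge0}\ d_{\rm BL}(\mu_n(t),\mu(t))=0.$$

*Remark 1.* Suppose that $\mu(0)$ is atomless and $\mu(t)$ converges to a sink. Then approximations with $\lambda_n\to\lambda$ and $\mu_n(0)\to\mu(0)$ are never choice-mobile. Otherwise (2) and weak lower semicontinuity of the total variation norm would make $\mu(t)$ Cauchy in that norm. This is impossible, since every $\mu(t)$ is atomless. Thus Theorem 1 validates approximations that [1, Theorem 2] does not reach.

### C. Robust Failure with Three Atoms

Our main result shows that the additional hypothesis in Theorem 1 cannot be dropped when $k=3$.

**Theorem 2.** *For every $K\ge1$ there exist $f_0\in C^\infty(S\times S)$, $\eta>0$ and $n_0\in\mathbb N$ with the following property. Every $f$ with $\|f-f_0\|_{C^3}<\eta$ has a three-atom sink $\bar\mu$ and a strict Nash equilibrium $\delta_{z^*}$, with $d_{\rm BL}(\bar\mu,\delta_{z^*})\ge1/5$, such that:*

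1. *Every solution of (1) with $d_{\rm BL}(\mu(0),\lambda)<\eta$ converges to $\bar\mu$.*
2. *For every $n\ge n_0$, every $K$-regular menu $S_n$, and Lebesgue-almost every $\mu_n(0)\in\Delta^{n-1}$, the equal-weight approximation converges to a Nash equilibrium $\bar\mu_n$ of the finite game, and*
$$d_{\rm BL}(\bar\mu_n,\delta_{z^*})\le 2K/n.$$

The set of payoffs in Theorem 2 is open, so it contains polynomials. Take any payoff in it and use the midpoint grids $s_j=(j-\frac12)/n$. Draw each $\mu_n(0)$ from a density on the simplex, in such a way that $\mu_n(0)\to\lambda$. Then, almost surely,

$$\lim_{t\to\infty}\lim_{n\to\infty}\mu_n(t)=\bar\mu,\qquad \lim_{n\to\infty}\lim_{t\to\infty}\mu_n(t)=\delta_{z^*}.$$

Refining the grid does not remove the discrepancy, and neither does a small perturbation of the payoff or the initial state.

*Remark 2.* The proof of Theorem 1 derives uniform-in-time approximation from asymptotic stability alone. The sink in Theorem 2 is therefore not asymptotically stable. It is an attractor only in a weaker sense, akin to Milnor's [12].

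*Remark 3.* Theorem 2 allows an exceptional null set, so it makes no claim about one prescribed initial vector. We do not treat independently sampled menus, unequal reference weights, or other revision protocols.

## IV. Example

We now construct $f_0$. It has three parameters, chosen in this order: $b>12$ is determined by $K$, then $R$ is large, and then $\epsilon$ is small. Put

$$A=\begin{pmatrix}-2&b\\-1&6\end{pmatrix},\qquad (w_0,w_1,w_2)=(1-5\epsilon,\,4\epsilon,\,\epsilon),\qquad \bar x=(4\epsilon,\epsilon)^\top.$$

Fix smooth functions $g,\chi_0:[0,1]\to[0,1]$ as follows.

- On $[\frac18,\frac38]$, $g(u)=(u-\frac14)^2$ and $\chi_0=0$.
- On $[\frac58,\frac78]$, $g(u)=(u-\frac34)^2$ and $\chi_0=1$.
- Elsewhere $g\ge\frac1{64}$. Near $0$ and $1$, $g=1$ and $\chi_0=0$.

Choose disjoint closed intervals $J_0,J_1,J_2\subset(0,1)$ of lengths $w_i/2$, called *blocks*. Let $\psi_i:J_i\to[0,1]$ be the increasing affine bijection. The preimages of the two intervals above are the *left well* and *right well* of $J_i$. Set $c=R\,g\circ\psi_i$ and $\chi=\chi_0\circ\psi_i$ on $J_i$, and set $c=R$ and $\chi=0$ off the blocks. On both wells of $J_i$,

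$$c''=\kappa_i:=8R/w_i^2.$$

Finally, let $\ell$ be a smooth map from $S$ to the triangle $\{v\in\mathbb R_+^2:v_1+v_2\le1\}$. We require it to equal $(0,0)$, $(1,0)$, $(0,1)$ on $J_0,J_1,J_2$, respectively, and to have mean $\bar x$ on the complement of the blocks. This is possible because $\bar x$ is interior to the triangle. Define

$$f_0(s,s')=\ell(s)^\top A\big(\ell(s')-\bar x\big)-c(s)+\epsilon^3\chi(s)\big(\epsilon-6\ell_2(s')\big). \tag{3}$$

The sink of $f_0$ places mass $w_i$ at the center $z_i$ of the left well of $J_i$. The strict equilibrium is the center of the right well of $J_0$.

The mechanism is as follows. Stability of the weights depends on how strongly the inflow to each peak responds to its height, and this response is the reference measure of the active strategies there. In the continuum it is proportional to $w_i$. The trace governing stability is then a positive multiple of $-2w_1+6w_2+O(\epsilon^2)$, which is negative.

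On a grid, the active sets eventually shrink to $N_i\in\{1,2\}$ points, whatever the widths of the wells. The trace becomes a positive multiple of $-2N_1+6N_2+O(\epsilon)$, which is positive. Blocks $1$ and $2$ are then lost. The last term of (3) moves the remaining population to the other well of $J_0$.

The dependence of stability on adjustment speeds is the classical theme of D-stability [10]. The first term of (3) resembles Zeeman's three-strategy game [11], in which a strict equilibrium coexists with an attracting equilibrium that is not evolutionarily stable. Here the discretization itself changes the adjustment speeds, by an amount that does not vanish with the mesh.

## Appendix: Proofs

We repeatedly use the identity

$$\partial_tE_\mu(s)=B(\delta_s-\mu,\dot\mu)-\int(E_\mu^+)^2\,d\lambda, \tag{4}$$

which follows from $B(\dot\mu,\mu)=\int E_\mu\,d\dot\mu$. It also holds for approximations, with $\lambda_n$ in place of $\lambda$. The notation $\asymp$ means comparability up to positive constants.

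### A. A Trapping Region

Let $\bar\mu$ be a sink. In this subsection and the next, $d=d_{\rm BL}(\mu,\bar\mu)$ is small, and $o(1)$ refers to $d\to0$.

Partition $S$ into intervals $I_i$ with $z_i$ interior to $I_i$. Since $\|F(\mu)-F(\bar\mu)\|_{C^2}\le Cd$, the function $E_\mu$ has a unique maximizer $\beta_i$ on $I_i$. Put

$$x_i=\mu(I_i),\qquad e_i=E_\mu(\beta_i),\qquad c_\mu=e_i-E_\mu\ \text{ on }I_i.$$

Then $e=O(d)$. Because $\int E_\mu\,d\mu=0$,

$$\sum_ix_ie_i=\int c_\mu\,d\mu\ge0. \tag{5}$$

When $\max_ie_i>0$, let $\Pi(e)$ be the probability vector proportional to $\big(\kappa_i^{-1/2}(e_i^+)^{3/2}\big)_i$. Let $e^*$ be proportional to $\big((w_i^2\kappa_i)^{1/3}\big)_i$, normalized by $w^\top e^*=1$. Thus $\Pi(e^*)=w$.

**Lemma 1.** *There is $r>0$ such that every solution whose initial state satisfies*

$$d<r,\qquad w^\top e>0,\qquad \big|e/(w^\top e)-e^*\big|<r \tag{6}$$

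*converges to $\bar\mu$, with $d(t)\le C\,d(0)^{1/2}$. Every $\tilde f$ sufficiently $C^3$-close to $f$ has a sink, depending continuously on $\tilde f$, that attracts all states satisfying (6) with $e$ computed from $\tilde f$.*

*Proof.* **a) Persistence.** A rest point near $\bar\mu$ has $e\le0$. By (5), it has $e=0$ and equals $\sum_ix_i\delta_{\beta_i}$. Nearby rest points therefore correspond to fixed points of $m\mapsto\beta(m)$. Since $Z-I$ is invertible, $\bar\mu$ is an isolated rest point and continues to a sink of every nearby $\tilde f$.

The data $w,z,\kappa,M,Z$ vary continuously, and all estimates below are locally uniform in $f\in C^3$. After decreasing $r$, it thus suffices to treat $f$ itself.

**b) Change of time.** Along a nonstationary solution, $\Gamma>0$. Let a prime denote differentiation in $\tau=\int_0^t\Gamma$. Then

$$\mu'=\sigma-\mu,\qquad \sigma=E_\mu^+\lambda/\Gamma.$$

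If the solution stays near $\bar\mu$, then $\tau\to\infty$. Otherwise it would converge in total variation to a rest point with a nonzero absolutely continuous part, contradicting a).

Write $\pi_i=\sigma(I_i)$. Near $\beta_i$,

$$c_\mu(s)=\tfrac12(\kappa_i+o(1))(s-\beta_i)^2+O(|s-\beta_i|^3),$$

where the $o(1)$ term is independent of $s$. Integrating $(e_i-c_\mu)^+$ gives $\pi=\Pi(e)+o(1)$ and

$$\int_{I_i}c_\mu\,d\sigma=\big(\tfrac15+o(1)\big)\pi_ie_i,\qquad \int_{I_i}(s-\beta_i)\,d\sigma=O(\pi_ie_i). \tag{7}$$

Also, $\sigma-\mu$ is $o(1)$-close in the bounded-Lipschitz norm to $\sum_j\pi_j(\delta_{z_j}-\bar\mu)$. By (4) and the envelope theorem,

$$e'=M\Pi(e)+o(1). \tag{8}$$

**c) The direction of $e$.** Let $u=e/(w^\top e)-e^*\in w^\perp$. Since $Mw=0$, the derivative of $M\Pi$ at $e^*$ is $M\operatorname{diag}(3w_i/2e_i^*)=aMD$ for some $a>0$. Since $w^\top M=0$, equation (8) yields, for small $u$,

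$$(w^\top e)\,u'=aMDu+O(|u|^2)+o(1).$$

Take a positive definite quadratic Lyapunov function $q$ for $MD$ on $w^\perp$. For each small $\delta>0$, the boundary of $\{q(u)<\delta^2\}$ is crossed only inward, as long as $d$ is small enough in terms of $\delta$. Nor can $w^\top e$ reach zero in this cone, since the solution would then reach a rest point in finite time. Inside the cone, all $e_i$ are positive and $\pi_i/x_i=1+O(\delta)$.

**d) Convergence inside the cone.** Let $\bar c=c_{\bar\mu}$, so that $\bar c\asymp(s-z_i)^2$ on $I_i$. Define

$$U=\int\bar c\,d\mu,\qquad m_i=\frac1{x_i}\int_{I_i}(s-z_i)\,d\mu.$$

Then $|m|^2\le CU$ and $U\le Cd$. Taylor expansion in the opponent's strategy gives

$$F(\mu)=\sum_jx_jf(\cdot,z_j+m_j)+O(U)\quad\text{in }C^1.$$

The peak heights of the sum differ by $O(U+|e|)$. Definition 1 and the inverse function theorem therefore give

$$x=x(z+m)+O(U+|e|),\qquad \beta=z+Zm+O(U+|e|). \tag{9}$$

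With $\alpha=|m|+U+|e|$, it follows that $\|F(\mu)-F(\bar\mu)\|_{C^1}\le C\alpha$. Hence, on $I_i$,

$$|c_\mu-\bar c|\le C\alpha|s-z_i|+C\alpha^2\le\tfrac13\bar c+C\alpha^2. \tag{10}$$

By (5) and (10), $|e|\le CU+C\alpha^2\le CU+C|e|^2$, so $|e|\le CU$. Then (9) gives $d\le C\sqrt U$.

For small $\delta$, (5) and (7) imply $\int c_\mu\,d\sigma\le\frac14\int c_\mu\,d\mu$. Applying (10) twice gives $\int\bar c\,d\sigma\le\frac12U+C\alpha^2$. Therefore

$$U'\le-\tfrac13U+C|m|^2.$$

By (7), $m_i'=(\pi_i/x_i)\big(\beta_i-z_i-m_i+O(e_i)\big)$. Together with (9), this gives

$$m'=(Z-I)m+O(\delta|m|+U).$$

Let $Q\succ0$ solve $Q(Z-I)+(Z-I)^\top Q=-I$, and put $\mathcal L=m^\top Qm+\gamma U$. Choose first $\gamma>0$, then $\delta$, and then the bound on $d$ sufficiently small. We obtain $\mathcal L\asymp U$ and $\mathcal L'\le-\mathcal L/C$.

Thus $d(t)\le C\,d(0)^{1/2}$ for as long as the solution remains in the chosen neighborhood. For small $r$ it never leaves, and b) gives $d(t)\to0$. ∎

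### B. Proof of Theorem 1

**Part 1.** Condition (6) is open, so we need only show that some state satisfies it. For $\xi$ with zero sum and small $a>0$, let

$$\mu=\bar\mu+a\Big(\lambda-\bar\mu+\sum_j\xi_j\delta_{z_j}\Big).$$

Then $e=a(M\xi+v)+O(a^2)$, where $v_i=B(\delta_{z_i}-\bar\mu,\lambda-\bar\mu)+\int\bar c\,d\lambda$. We have $w^\top v=\int\bar c\,d\lambda>0$. Choose $\xi$ with $M\xi+v=(w^\top v)e^*$. Then (6) holds for small $a$.

**Part 2.** The additional hypothesis is vacuous for $k=1$. For $k=2$ we have $M=a\,vv^\top$ with $v=(w_2,-w_1)^\top$ and $a\in\mathbb R$. Both the hypothesis and the weight condition then say that $a<0$.

By Lemma 1a), a solution starting near $\bar\mu$, but not at it, is nonstationary. We use a local form of the Lyapunov function of Brown and von Neumann [8], [9]:

$$H(e)=\Big(\sum_i\kappa_i^{-1/2}(e_i^+)^{5/2}\Big)^{2/5}.$$

Its gradient is $\Pi(e)$ times a factor bounded above and away from zero. By (8),

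$$H'\le-C^{-1}|\Pi(e)-w|^2+o(1).$$

If $\Pi(e)$ is close enough to $w$, the last two conditions of (6) hold. Until this happens, $H'$ is bounded above by a negative constant. Since $H=O(d(0))$ initially, it happens within $\tau$-time $O(d(0))$. During that time $\mu$ moves by $O(d(0))$ in total variation. Lemma 1 now gives asymptotic stability.

Fix $\varepsilon>0$. Choose a closed ball $\mathcal B$ about $\bar\mu$, of radius $r\le\varepsilon$, whose forward orbits stay within $\varepsilon$ of $\bar\mu$ and converge to it. By compactness and stability, some time-$T$ map sends $\mathcal B\cup\{\mu(0)\}$ into the ball of radius $r/2$.

Apply (2) on successive intervals of length $T$, restarting the comparison solution at $\mu_n(jT)$ for $j\ge1$. For large $n$, induction gives $\mu_n(jT)\in\mathcal B$ for all $j\ge1$. It follows that $d_{\rm BL}(\mu_n(t),\mu(t))\le3\varepsilon$ for all $t\ge0$. ∎

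### C. Proof of Theorem 2: The Continuum

From now on, write

$$x=\int\ell\,d\mu\in\mathbb R^2,\qquad P=A(x-\bar x)=\begin{pmatrix}-2x_1+bx_2-(b-8)\epsilon\\-x_1+6x_2-2\epsilon\end{pmatrix}.$$

Take $\eta\le\epsilon^5$. For $\|f-f_0\|_{C^3}<\eta$,

$$F(\mu)=\ell^\top P-c+\epsilon^3(\epsilon-6x_2)\chi+G_\mu, \tag{11}$$

where $\|G_\mu\|_{C^2}\le\eta$ and $\|G_\mu-G_\nu\|_{C^1}\le C\eta\,d_{\rm BL}(\mu,\nu)$.

**a) The sink.** Let $f=f_0$ and $\bar\mu_0=\sum_iw_i\delta_{z_i}$. Whenever $x=\bar x$, the payoff is $F_0=-c-5\epsilon^4\chi$. Its maximum $0$ is attained exactly at the $z_i$, so $\bar\mu_0$ is an equilibrium. The peaks do not move when the state changes slightly, so $Z=0$.

Since $w_i^2\kappa_i$ is constant, $e^*=(1,1,1)^\top$ and $D$ is a positive multiple of $\operatorname{diag}(w)$. Let $\Lambda$ be the $3\times2$ matrix with rows $(\ell(z_i)-\bar x)^\top$. Its range is $w^\perp$, and $M=\Lambda A\Lambda^\top$. On $w^\perp$, the map $M\operatorname{diag}(w)$ is therefore conjugate to

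$$A\big(\operatorname{diag}(\bar x)-\bar x\bar x^\top\big).$$

This matrix has trace $-2\epsilon+O(\epsilon^2)<0$. Its determinant is positive because $b>12$. Thus $\bar\mu_0$ is a sink. Let $\bar\mu$ be its continuation to $f$.

**b) Convergence from near $\lambda$.** Solve (1) from $\mu(0)=\lambda$ with the payoff frozen at $F_0$. At each time, the density is a function of $F_0(s)$. By construction,

$$\int\ell\,\varphi(F_0)\,d\lambda=\bar x\int\varphi(F_0)\,d\lambda$$

for every bounded measurable $\varphi$. Hence $x(t)\equiv\bar x$, and the frozen solution is the true solution for $f_0$.

Its mean payoff $a(t)<0$ satisfies $\dot a=\int((F_0-a)^+)^2d\lambda$, so $a(t)\to0$. Together with $x=\bar x$, this gives $\mu(t)\to\bar\mu_0$. Moreover $e=-a(t)e^*$, so (6) holds at some finite time $T$.

The state $\mu(T)$ depends continuously on $(f,\mu(0))$. This follows from (2) for the initial state, and from Grönwall's inequality in total variation for the payoff. After decreasing $\eta$, Lemma 1 proves part 1 of Theorem 2.

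**c) The strict equilibrium.** Let $\beta_*(\mu)$ maximize $-c+G_\mu$ on the right well of $J_0$. This map is $C\eta$-Lipschitz, so $z\mapsto\beta_*(\delta_z)$ has a unique fixed point $z^*$ in that well.

At $\delta_{z^*}$ we have $x=0$. By (11), the maximum payoff on this well is $\epsilon^4+O(\epsilon^5)$, while all payoffs outside it are at most $O(\epsilon^5)$. Thus $\delta_{z^*}$ is strict. The centers of the wells of $J_0$ are $w_0/4$ apart. Testing against $|s-z^*|$ gives $d_{\rm BL}(\bar\mu,\delta_{z^*})\ge1/5$ for small $\epsilon$ and $\eta$.

### D. Proof of Theorem 2: The Approximations

Fix a $K$-regular menu with $h=1/n\le\epsilon^4$, and an initial state in the interior of the simplex. We drop the subscript from $\mu_n$. Constants may depend on $K,b,R$, but not on $\epsilon,\eta,n$ or the trajectory. Each conclusion that holds eventually is assumed in the later steps. Derivatives of maxima are understood almost everywhere in time.

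Define

$$V=\int c\,d\mu,\qquad e_i=\max_{J_i\cap S_n}E_\mu,\qquad y_i=\int_{J_i}E_\mu^+\,d\lambda_n,\qquad c_\mu=e_i-E_\mu\ \text{ on }J_i\cap S_n.$$

Also put $p_i=e_i-e_0$ for $i=1,2$, and $X=x_1+x_2$, $Y=y_1+y_2$. Every well contains a menu point with $c=O(\epsilon^6)$. Hence (11) gives

$$p=P+O(\epsilon^3),\qquad e_0=V-x^\top P+O(\epsilon^3),\qquad c_\mu=c+O(\epsilon^3). \tag{12}$$

Steps 1–7 show that eventually at most two points per block are active. Step 8 shows that block $2$ survives only from a null set of initial states, and Step 9 proves convergence.

**Step 1: Only the wells remain active.** We have $|E_\mu-V+c|\le C_1$, where $C_1$ depends only on $b$. For large $R$, the menu points can therefore never all have equal payoffs.

If $\int_0^\infty\Gamma\,dt$ were finite, the solution would converge to a rest point with full support, at which all payoffs are equal. Thus $\int_0^\infty\Gamma\,dt=\infty$, and $\Gamma>0$ at all times. In particular, the mass of any eventually inactive strategy tends to zero.

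By Jensen's inequality,

$$\dot V=\int(c-V)E_\mu^+\,d\lambda_n\le\Gamma(C_1-\Gamma).$$

The $\lambda_n$-measure of $\{c\le R/2000\}$ is bounded below in terms of $K$. For large $R$, the inequality $V\ge R/1000$ thus forces $\Gamma\ge C_1+1$. Eventually $V\le R/1000$, and then $E_\mu<0$ outside the interiors of the wells. Consequently

$$\Gamma=y_0+Y,\qquad \dot x_i=y_i-\Gamma x_i\quad(i=1,2).$$

**Step 2: Inflows on the grid.** All constants in this step depend only on $K$. On a well of $J_i$ we have $-2\kappa_i\le E_\mu''\le-\kappa_i/2$. If $a<a'$ are nonadjacent menu points in one well, comparison with the menu point of median index between them gives

$$\max\{c_\mu(a),c_\mu(a')\}\ge C^{-1}\kappa_i(a'-a)^2. \tag{13}$$

Suppose $e_i>0$. By (13), at most $C(1+h^{-1}\sqrt{e_i/\kappa_i})$ points of $J_i$ are active. Conversely, $E_\mu\ge e_i/2$ at the best menu point, and also within distance $\sqrt{e_i/(2\kappa_i)}$ of the continuous maximizer in its well. A comparable number of points therefore have excess payoff at least $e_i/2$. It follows that, for some $\theta\in(0,1)$,

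$$y_i\asymp\phi_i(e_i):=he_i^++w_iR^{-1/2}(e_i^+)^{3/2},\qquad \int_{J_i}c_\mu E_\mu^+\,d\lambda_n\le\theta e_iy_i. \tag{14}$$

Note that $\phi_1\asymp\phi_2$ and $\epsilon\phi_0\le\phi_2$. Also $a\phi_i(e)\le\phi_i(ae)\le a^{3/2}\phi_i(e)$ for $a\ge1$. Hence there is $L\ge2$ such that

$$e_1\ge Le_2\ \Rightarrow\ y_1\ge12y_2,\qquad e_1\le5e_2\ \Rightarrow\ y_1\le Ly_2. \tag{15}$$

After enlarging $L$, we also have, for $i=1,2$,

$$y_i\ge\tfrac12L\epsilon\Gamma\ \Rightarrow\ p_i>-\epsilon^2\ \text{ and }\ e_0\le\max\{p_i,\epsilon^2\}. \tag{16}$$

Indeed, if $e_0>\max\{e_i/2,\epsilon^2\}$, then $h\le\epsilon R^{-1/2}e_0^{1/2}$ for small $\epsilon$, and (14) gives $y_i\le C\epsilon y_0$. The premise of (16) therefore forces $e_0\le\max\{e_i/2,\epsilon^2\}$. It also forces $e_i>0$, and the conclusion follows.

We fix $b=48+24L$. This is not circular, since $L$ depends only on $K$.

**Step 3: Eventually $X\le C\epsilon$ and $|e_0|\le C\epsilon^2$.** Let $v=x_2-x_1/12$, so that $\dot v=y_2-y_1/12-\Gamma v$. Suppose $v\ge L\epsilon$. If $y_2<L\epsilon\Gamma/2$, then $\dot v\le-L\epsilon\Gamma/2$. Otherwise (12) and (16) give

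$$p_2\le6x_2,\qquad e_0\le6x_2,\qquad p_1\ge(b/2-24)x_2=12Lx_2.$$

Then $e_1-Le_2=p_1-Lp_2-(L-1)e_0\ge0$, and (15) gives $\dot v\le-L\epsilon\Gamma$. Thus eventually $v\le L\epsilon$.

Now $x_2\ge2L\epsilon$ implies $x_1\ge6x_2$, hence $p_2<-\epsilon^2$. By (16), $\dot x_2\le-L\epsilon\Gamma$ there. So eventually $x_2\le2L\epsilon$. Similarly, $x_1\ge bL\epsilon$ then implies $p_1<-\epsilon^2$, and eventually $x_1\le bL\epsilon$. Thus $X$, $P$ and $p$ are $O(\epsilon)$.

In particular, $\sum_ie_iy_i\le\Gamma e_0+C_2\epsilon Y$ for some constant $C_2$. Put $W=V-C_2\epsilon X$. By (12), $e_0=W+O(\epsilon^2)$. Using (12), (14) and $\dot X=Y-\Gamma X$, we obtain

$$\dot W\le\Gamma\big(\theta e_0-W+C\epsilon^3\big)\le\Gamma\big(-(1-\theta)W+C\epsilon^2\big).$$

Eventually $0\le V\le C\epsilon^2$, and hence $|e_0|\le C\epsilon^2$. Identity (4) now gives

$$\dot p=A\dot x+O(\epsilon^3\Gamma),\qquad \dot e_0=O(\epsilon Y+\epsilon^2\Gamma). \tag{17}$$

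**Step 4: Loss of block $2$ is irreversible.** When $|e_2|\le\epsilon^2$, we have $(Ax)_2=P_2+2\epsilon=2\epsilon+O(\epsilon^2)$. By (17),

$$\dot e_2\le7y_2-\epsilon\Gamma.$$

The right side is negative near any time at which $e_2=0$. Hence either $e_2\le0$ at all late times, or $e_2>0$ at all late times.

In the first case $x_2\to0$, and (12) gives $e_1<0$ eventually. Only block $0$ remains active.

In the second case, put

$$\Psi=\max\{e_2,\ e_1+e_2,\ 3e_1-9e_2\}.$$

Then $0<\max\{e_1,e_2\}\le\Psi\le3\max\{e_1,e_2\}$. By (17), the three entries have derivatives

$$-y_1+6y_2,\qquad -3y_1+(b+6)y_2,\qquad 3y_1+(3b-54)y_2,$$

up to $O(\epsilon\Gamma)$. The first entry is maximal only if $y_1=0$. The second is maximal only if $e_1\le5e_2$, in which case $y_1\le Ly_2$. In all cases, $\dot\Psi\ge Y-C\epsilon\Gamma$.

If $\Psi>Ne_0$ with $N\ge3$, then (14) gives $\epsilon y_0\le CY/N$, so $\epsilon\Gamma\le C(\epsilon+1/N)Y$. Fix $N$ large, independently of $\epsilon$. For small $\epsilon$, we get

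$$\dot\Psi\ge Y/2\ge N|\dot e_0|\quad\text{whenever }\Psi>Ne_0.$$

If $\Psi>Ne_0$ ever held, it would therefore persist. Then $\dot\Psi\ge C^{-1}\phi_2(\Psi/3)$ would make $\Psi$ unbounded, which is impossible. In both cases we conclude that eventually

$$e_0>0,\qquad e_1,e_2\le Ne_0. \tag{18}$$

**Step 5: The surviving blocks have comparable heights.** Let $\mathcal A$ index the blocks that are active at arbitrarily late times. It is $\{0\}$, $\{0,2\}$ or $\{0,1,2\}$. Let $\Omega$ be the $\omega$-limit set of the trajectory, and let $\bar e=\max_\Omega e_0\ge0$. We claim that on $\Omega$,

$$x_i=0\ \ (i\notin\mathcal A),\qquad |e_i|\le C\bar e\ \ (i\in\mathcal A). \tag{19}$$

By Step 4, only the lower bound on $e_1$ when $1\in\mathcal A$ needs proof. Consider a late maximal time interval on which $e_1<0$. It is bounded, and $e_1=0$ at both ends. Put

$$Q=bp_2-6p_1=(b-12)(4\epsilon-x_1)+O(\epsilon^3).$$

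At both ends, $|Q|\le Ce_0\le C\epsilon^2$, so $x_1\ge3\epsilon$ there. Since $\dot x_1=-\Gamma x_1$, we have $x_1\ge3\epsilon$ throughout the interval. By (17),

$$\dot Q=(b-12)\Gamma x_1+O(\epsilon^3\Gamma)>0.$$

Thus $Q$ stays between its endpoint values. As $|p_2|\le Ce_0$ throughout, $|e_1|$ is at most $C$ times the supremum of $e_0$ over the interval. This proves (19).

**Step 6: Heights are controlled by payoff fluctuations.** For $i\in\mathcal A$, let $T_i$ consist of the points $s\in J_i\cap S_n$ with $E_\mu(s)\ge\min\{0,e_i(\mu)\}$ for some $\mu\in\Omega$. It contains the best menu points of $J_i$ at every state of $\Omega$. All menu points outside $T=\bigcup_{i\in\mathcal A}T_i$ are eventually inactive, so every state in $\Omega$ is carried by $T$. Define

$$\zeta=\max\{|c_\mu(s)-c_\nu(s)|:\ \mu,\nu\in\Omega,\ s\in T\}.$$

Choose $\nu\in\Omega$ with $e_0(\nu)=\bar e$, and put $\widetilde W=\int_Tc_\nu\,d\mu-N\bar eX$. By (14) and (18),

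$$\frac{d\widetilde W}{dt}\le\Gamma\big(\theta\bar e+\zeta-\widetilde W+o(1)\big)\qquad(t\to\infty).$$

Hence $\limsup\widetilde W\le\theta\bar e+\zeta$. Evaluating along times at which $\mu(t)\to\nu$, and using (19), gives

$$(1-C\epsilon)\bar e\le\sum_{i\in\mathcal A}\nu(J_i)e_i(\nu)=\int c_\nu\,d\nu\le(\theta+C\epsilon)\bar e+\zeta.$$

Thus $\bar e\le C\zeta$. Each $s\in T$ has $c_\mu(s)\le C\bar e$ for some $\mu\in\Omega$. Therefore

$$\bar e\le C\zeta,\qquad c_\mu\le C\zeta\ \text{ on }T\text{ for every }\mu\in\Omega. \tag{20}$$

**Step 7: Each $T_i$ has at most two points.** Let $d_\Omega$ be the $d_{\rm BL}$-diameter of $\Omega$, let $d_x$ be the diameter of $x(\Omega)$, and let $\rho=\max_i\operatorname{diam}T_i$. For $\mu,\nu\in\Omega$, (11) gives

$$F(\mu)-F(\nu)=\ell^\top A\big(x(\mu)-x(\nu)\big)+O(\epsilon^3d_x+\eta d_\Omega).$$

The first term is constant on each block, so $\zeta\le C(\epsilon^3d_x+\eta d_\Omega)$.

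Taking maxima over blocks shows that $p(\mu)-p(\nu)$ equals $A(x(\mu)-x(\nu))$ up to the same error. Since $A$ is invertible and $A_{22}\ne0$, (19) yields

$$d_x\le C(\bar e+\epsilon^3d_x+\eta d_\Omega).$$

Combining these bounds with (20), we obtain

$$\zeta+d_x\le C\eta d_\Omega\le C\epsilon^5.$$

Since $d_\Omega\le Cd_x+\rho$, we also have $d_\Omega\le2\rho$.

In any block, the best menu payoff in the right well minus that in the left well is $\epsilon^3(\epsilon-6x_2)+O(\epsilon^5)$. On $\Omega$ there are two cases.

- If $2\in\mathcal A$, then $P_2=O(\epsilon^3)$, so $6x_2\ge2\epsilon-O(\epsilon^3)$. The difference is at most $-\epsilon^4/2$.
- If $\mathcal A=\{0\}$, then $x_2=0$. The difference is at least $\epsilon^4/2$.

By (20), each $T_i$ therefore lies in a single well. This is the right well when $\mathcal A=\{0\}$.

On a single well, $F(\mu)-F(\nu)$ has slope at most $C\eta d_\Omega$. Since $T_i$ contains the maximizers, the bound on $\zeta$ improves to

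$$\zeta\le C\eta d_\Omega\rho\le C\eta\rho^2.$$

By (13) and (20), a set $T_i$ of diameter $\rho$ cannot have nonadjacent extreme points. Thus $\rho\le Kh$ and $\zeta\le C\eta h^2$. Applying (13) and (20) again shows that every $T_i$ has at most two points, and that $\bar e\le C\eta h^2$.

**Step 8: The case $2\in\mathcal A$ has measure zero.** The vector field on the simplex is $\sum_{s\in S_n}hE_\mu^+(s)(\delta_s-\mu)$. The derivative of $E_\mu(s)$ in the direction $\delta_s-\mu$ is $B(\delta_s-\mu,\delta_s-\mu)-E_\mu(s)$. Hence the divergence of the field is, almost everywhere,

$$\sum_{s\text{ active}}\Big(h\,B(\delta_s-\mu,\delta_s-\mu)-E_\mu(s)\Big). \tag{21}$$

By (3) and $X\le C\epsilon$, the quantity $B(\delta_s-\mu,\delta_s-\mu)$ equals $0$, $-2$, $6$ on $J_0,J_1,J_2$, respectively, up to $O(\epsilon)$.

Suppose $2\in\mathcal A$. At all late times, at least one point of $J_2$ is active, and at most two points of each block are active. Their excess payoffs are at most $C\eta h^2+o(1)$. So (21) is eventually at least

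$$h(6-4-C\epsilon)-C\eta h^2-o(1)\ge h.$$

Let $\mathcal E$ be the Borel set of states along whose forward orbits (21) is at least $h$ for almost every $t\ge0$. It is forward invariant. The field is Lipschitz, so its time-$t$ map $\Phi_t$ is bi-Lipschitz onto its image, and Liouville's formula holds almost everywhere. Thus

$$\operatorname{vol}(\mathcal E)\ge\operatorname{vol}(\Phi_t\mathcal E)\ge e^{ht}\operatorname{vol}(\mathcal E),$$

and $\mathcal E$ is null. Every interior initial state with $2\in\mathcal A$ belongs to the null set $\bigcup_{j\in\mathbb N}\Phi_j^{-1}\mathcal E$.

**Step 9: Convergence.** For almost every initial state, then, $\mathcal A=\{0\}$, and $T_0$ consists of at most two points in the right well of $J_0$. If it is a single point, the trajectory converges.

Otherwise, let $u(t)$ be the mass of one of the two points. At late times, the part of $\mu(t)$ outside $T_0$ is a fixed measure times a factor $r(t)\downarrow0$. Hence $\dot u=\Theta(u,r)$, where $\Theta$ is Lipschitz and piecewise polynomial with finitely many semialgebraic pieces.

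For fixed $u_0\in(0,1)$, the function $\Theta(u_0,r)$ is either nonnegative for all small $r>0$ or nonpositive for all small $r>0$. By scalar comparison, $u(t)$ can eventually cross $u_0$ in only one direction. So $u(t)$ converges, and $\mu(t)$ converges to a rest point $\bar\mu_n$. This is a Nash equilibrium of the finite game.

The atoms of $\bar\mu_n$ are best menu points of a strictly concave payoff on the well, so they lie within $Kh$ of $\beta_*(\bar\mu_n)$. Therefore

$$d_{\rm BL}(\bar\mu_n,\delta_{z^*})\le Kh+|\beta_*(\bar\mu_n)-\beta_*(\delta_{z^*})|\le Kh+C\eta\,d_{\rm BL}(\bar\mu_n,\delta_{z^*}).$$

This gives $d_{\rm BL}(\bar\mu_n,\delta_{z^*})\le2K/n$ and proves Theorem 2, with $n_0=\lceil\epsilon^{-4}\rceil$. ∎
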